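\documentclass[prl,twocolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Complete Second Laws for Fluctuating Work in Finite Classical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The generalized second laws decide which transitions a catalyst can drive when work is deterministic. We solve the corresponding problem when work fluctuates. We consider a finite classical system, one heat bath, and an ideal translation-invariant battery whose charge takes finitely many values and may be correlated with the system, both initially and finally. We give an explicit family of free energies that decides, up to an arbitrarily small work investment per copy, whether a prescribed state and at least a prescribed distribution of charge can be reached, catalytically or in many copies. The family is indexed by a R\'enyi order and a probability distribution over risk attitudes, tied together by a risk-sharing rule. No proper closed subfamily suffices. If the initial charge is definite, the conditions reduce to those of individual agents with exponential utility, and they characterize the work distributions that can accompany a catalytic transition. In this case the many-copy result extends to coherent quantum initial states, through the sandwiched R\'enyi divergences.
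\end{abstract}

\maketitle

\textit{Introduction.}
A process on a small system produces a final state and a random amount of work. Stochastic thermodynamics constrains the work through fluctuation relations~\cite{Jarzynski,Seifert}. The resource-theoretic approach asks which states can be reached~\cite{HO}. For classical states and deterministic work it has a complete answer: with a catalyst, the only obstructions are the generalized free energies defined by R\'enyi divergences~\cite{Brandao}.

Arcos, Faist, Sagawa and Oppenheim~\cite{AFSO} recently linked the two approaches through decision theory. They showed that an agent with constant absolute risk aversion $r>-1$, who operates a Szilard engine optimally, values its fluctuating output at the generalized free energy of order $1/(1+r)$. Each second law therefore describes the preferences of one agent. This suggests a converse question. Suppose that we prescribe a final state together with the whole distribution of work, and that none of these agents would profit from the change. Can the process be carried out? If not, which laws are missing?

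Here we answer both questions for finite classical systems coupled to one bath and an ideal battery. If the battery starts with a definite charge, the answer to the first is yes, given a catalyst and an arbitrarily small amount of work. In general the answer is no. A battery charged by an earlier process carries fluctuations and correlations, and further laws then appear. In them the battery is valued by a \emph{syndicate} of agents with different attitudes to risk. We determine exactly which syndicates give a second law. We then prove that these laws are complete and that no proper closed subfamily is.

Several results come close to this problem. The battery model is from Ref.~\cite{SSP}. Ref.~\cite{AMOP} characterized the transition probabilities of a single operation in that model, and Ref.~\cite{RM} optimized mean work under bounded fluctuations. Ref.~\cite{Guarnieri} related work statistics to R\'enyi divergences, and Refs.~\cite{Ducuara,Francica} applied expected utility to work. Ref.~\cite{Watanabe} determined the error exponents for extracting a fixed amount of work from quantum states. Many-copy comparison theorems are known for states without a fluctuating battery~\cite{MPST21,Farooq} and for lotteries without a system~\cite{AN,MPST24}. Our proof uses Fritz's theorem on preordered semirings~\cite{Fritz}, following the method of Ref.~\cite{Farooq}, and the classification of monotone additive statistics~\cite{MPST24}. The result closest in form is the classification of conditional entropies in Ref.~\cite{RHT}, which also involves a number and a probability measure, for a different class of operations. We know of no earlier complete set of catalytic or many-copy laws for a state and fluctuating work together.

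\textit{The engine and its battery.}
We set $k_BT=1$. The system has finitely many levels $x$, with energies $E(x)$ and unnormalized weights $Q(x)=e^{-E(x)}$. In a Szilard engine, $x$ is the compartment containing the molecule and $Q(x)$ is its volume. The battery is a suspended weight, whose energy $w$ we call its charge.

A \emph{configuration} $A$ consists of $Q$ and a finitely supported joint distribution $P(x,w)$. We write $P(x)$ for the marginal and $W_x$ for the charge conditioned on $x$. Levels with $P(x)=0$ are omitted, since an empty compartment can be closed or opened at no cost. Primes refer to the target configuration $B$.

A \emph{protocol} is a finitely supported transition probability $K(y,v|x)$ for moving from $x$ to $y$ while adding work $v$ to the battery, subject to
\begin{equation}\label{eq:protocol}
\sum_{x,v}Q(x)\,K(y,v|x)\,e^{v}\le Q'(y)\quad\text{for all }y .
\end{equation}
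It does not depend on $w$. This translation invariance prevents the battery from serving as an entropy sink~\cite{SSP}.

Equation~\eqref{eq:protocol} has a mechanical meaning. Alice, who runs the engine, divides compartment $x$ into pieces of volume $Q(x)K(y,v|x)$. She rescales each piece isothermally by $e^v$, and releases all pieces labeled $y$ into one compartment. The condition says that they fit. No measurement is involved.

We write $A\succeq B$ if the output $(Y,W+V)$ of some protocol satisfies
\begin{equation}\label{eq:order}
\Pr[Y=y,\ W+V\ge c]\ \ge\ \sum_{w\ge c}P'(y,w)
\end{equation}
for all $y$ and $c$. Thus the final level has exactly the distribution $P'(y)$, and in each level the charge stochastically dominates the prescribed one.

With equality, Eq.~\eqref{eq:protocol} is the Gibbs-stochastic condition that characterizes thermal operations with a weight~\cite{AMOP}. Demanding equality would not change $\succeq$, because any slack at $y$ can be removed by raising the work values that lead to $y$.

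Independent configurations combine into $A\otimes B$, in which weights multiply and charges are pooled by addition. We write $A[s]$ for $A$ with the sure amount $s$ added to its charge.

\textit{Free energies from risk sharing.}
An agent with exponential utility and risk parameter $t$ values a lottery $Z$ at its certainty equivalent
\begin{equation}
C_t(Z)=-\frac1t\ln\EE\,e^{-tZ}.
\end{equation}
The limits $C_0$, $C_\infty$ and $C_{-\infty}$ are the mean, the minimum and the maximum. An agent with parameter $t/m$ who owns a fraction $m$ of $Z$ values this share at $mC_t(Z)$. A syndicate of such shareholders~\cite{Wilson} is described by a probability measure $\mu$ on $[-\infty,\infty]$. Its total valuation is
\begin{equation}
\Phi_\mu(Z)=\int C_t(Z)\,d\mu(t),
\end{equation}
and its total risk tolerance, when defined, is $\int t^{-1}d\mu$.

Let Alice have risk parameter $r\in[-1,\infty]$, and put $\alpha=1/(1+r)\in[0,\infty]$. Suppose that she moves the partitions once, to a total volume of one, and that the charge already in the battery is sold at the price $\Phi_\mu(W_x)$. By the betting formula of Refs.~\cite{BLP,AFSO}, her optimal certainty equivalent is
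\begin{equation}\label{eq:F}
\boxed{F_{r,\mu}(A)=D_\alpha\big(P(x)\,\big\|\,Q(x)e^{-\Phi_\mu(W_x)}\big)}
\end{equation}
Here $D_\alpha(P\|Q)=\frac1{\alpha-1}\ln\sum_xP(x)^\alpha Q(x)^{1-\alpha}$, with limits understood at $\alpha=1,\infty$.

These quantities are additive under $\otimes$, and $F_{r,\mu}(A[s])=F_{r,\mu}(A)+s$. For a charge $W$ independent of $x$, they equal $D_\alpha(P\|Q)+\Phi_\mu(W)$. The first term is the generalized free energy of Ref.~\cite{Brandao}.

For many pairs $(r,\mu)$ a protocol can increase $F_{r,\mu}$. We call a pair \emph{admissible} if one of the following holds, with $1/\infty=0$:
\begin{itemize}
\item[(i)] $r>0$, the measure $\mu$ is concentrated on $(0,\infty]$, and $\int t^{-1}d\mu\le1/r$.
\item[(ii)] $-1\le r\le0$, and $\mu$ is concentrated on $[0,\infty]$.
\item[(iii)] $-1\le r<0$, the measure $\mu$ is concentrated on $\{t_0\}\cup(0,\infty]$ for a single $t_0\in[-1,0)$, and $\int t^{-1}d\mu\le1/r$.
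\end{itemize}
In words, the syndicate contains at most one risk seeker, and as a whole it is at least as risk averse as Alice. Let $\Sigma$ be the set of admissible pairs. It is compact when measures are given the weak topology.

\textit{The second laws.}
Our main result is that admissible pairs give second laws and that there are no further obstructions.

\begin{theorem}\label{thm:main}
For $r\in[-1,\infty]$, the function $F_{r,\mu}$ is monotone under $\succeq$ if and only if $(r,\mu)\in\Sigma$. For any configurations $A,B$, the following are equivalent.

(a) All the second laws hold:
\begin{equation}\label{eq:laws}
\boxed{F_{r,\mu}(A)\ge F_{r,\mu}(B)\quad\text{for all }(r,\mu)\in\Sigma}
\end{equation}

(b) For every $\epsilon>0$, $A[\epsilon]^{\otimes n}\succeq B^{\otimes n}$ for all sufficiently large $n$.

(c) For every $\epsilon>0$, there is a configuration $M$ such that $A[\epsilon]\otimes M\succeq B\otimes M$.

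If all inequalities in (a) are strict, then (b) and (c) hold with $\epsilon=0$.
\end{theorem}

The proof is in Appendices~\ref{app:mono}--\ref{app:complete}. The conversions have no error probability, so they control arbitrarily rare fluctuations. The catalyst $M$ may carry a charge of its own, which is pooled with the battery and must be present again in the final total.

Theorem~\ref{thm:main} assigns a price to every process. The supremum of the sure amounts $s$ for which $A$ can be converted catalytically into $B[s]$ is
\begin{equation}
\min_{(r,\mu)\in\Sigma}\big[F_{r,\mu}(A)-F_{r,\mu}(B)\big].
\end{equation}
It also classifies free energies. Every real function $\mathcal G$ of configurations that is additive, monotone and satisfies $\mathcal G(A[s])=\mathcal G(A)+s$ is an average of the $F_{r,\mu}$ over $\Sigma$ (Appendix~\ref{app:minimal}).

Familiar laws are special cases of Eq.~\eqref{eq:laws}. The pair $(0,\delta_0)$ bounds mean work by the drop in nonequilibrium free energy. For an equilibrium system and zero initial charge, $(-1,\delta_{-1})$ implies the Jarzynski relation in the form $\EE e^{W'}\le\sum_yQ'(y)/\sum_xQ(x)$. If both charges are definite, $\mu$ drops out and we recover the laws of Ref.~\cite{Brandao} with $\alpha\ge0$.

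\textit{Minimality of the family.}
The laws with $\mu=\delta_r$ are those in which one agent values both the system and the battery. They do not suffice in general.

For example, take an equilibrium bit with $Q=(\frac12,\frac12)$, and an independent charge equal to $0.1$ or $2.1$ with equal probabilities. The target is $P'=(\frac34,\frac14)$, with the same weights and zero charge. Every single-agent law holds strictly (Appendix~\ref{app:minimal}). Yet the law $(-1,\delta_\infty)$ requires $0.1\ge\ln\frac32$, so the process is impossible.

A similar obstruction exists in every part of $\Sigma$.

\begin{theorem}\label{thm:minimal}
For every nonempty relatively open set $U\subseteq\Sigma$, there are configurations $A,B$ that satisfy all laws outside $U$ strictly and violate a law in $U$.
\end{theorem}

For any fixed $k$, the pairs whose measure is supported on at most $k$ points form a proper closed subset of $\Sigma$. Hence some impossible processes are detected by no syndicate with $k$ or fewer members.

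\textit{When single agents suffice.}
We now return to the setting of Ref.~\cite{AFSO}, where the initial charge is zero and $w$ is the extracted work. The single-agent laws read
\begin{equation}\label{eq:single}
\boxed{D_\alpha(P\|Q)\ge D_\alpha\big(P'(y)\,\big\|\,Q'(y)e^{-C_r(W'_y)}\big)}
\end{equation}
for $r\in[-1,\infty]$ and $\alpha=1/(1+r)$.

\begin{theorem}\label{thm:single}
(a) If the charge of $A$ is definite, or if $B$ has only one level, then the laws with $\mu=\delta_r$ imply all the laws~\eqref{eq:laws}.

(b) Suppose that the initial charge is zero and that Eq.~\eqref{eq:single} holds strictly for all $r\in[-1,\infty]$. Then there are a finite catalyst with no charge and a protocol on the system and catalyst that produce exactly the joint distribution $P'(y,w)$ of final level and work. The catalyst is returned with its original weights and distribution, independent of both. Conversely, any such process satisfies Eq.~\eqref{eq:single}.
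\end{theorem}

In particular, consider a work distribution $W'$ independent of the final level. Up to an arbitrarily small shift, it can accompany a catalytic transition if and only if
\begin{equation}
C_r(W')\le D_\alpha(P\|Q)-D_\alpha(P'\|Q')
\end{equation}
for all $r\in[-1,\infty]$. Ref.~\cite{AFSO} optimized one certainty equivalent at a time. Here their bounds, taken together, determine the entire set of attainable distributions.

With zero initial charge we can also treat a finite-dimensional quantum state $\rho$ with Hamiltonian $H$. By time-translation symmetry, a thermal operation produces the same statistics of final level and work from $\rho$ as from its pinching onto the energy eigenspaces, and the pinching is itself free~\cite{HO}. Thus $\rho$ acts as the configuration $A_\rho$ given by the joint spectrum of $H$ and the pinched state. Coherence matters because $A_{\rho^{\otimes n}}$ can be more useful than $A_\rho^{\otimes n}$. Let
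\begin{equation}
\widetilde D_\alpha=\frac1{\alpha-1}\ln\tr\big(e^{-rH/2}\rho\,e^{-rH/2}\big)^\alpha
\end{equation}
be the sandwiched divergence~\cite{ML,WWY} of $\rho$ relative to $e^{-H}$, with limits at $\alpha=0,1,\infty$.

\begin{theorem}\label{thm:quantum}
Let $B$ be any classical configuration. If $\widetilde D_\alpha>F_{r,\delta_r}(B)$ for all $r\in[-1,\infty]$, then $A_{\rho^{\otimes n}}\succeq B^{\otimes n}$ for all sufficiently large $n$. If this conversion is possible for some $n$, the same inequalities hold non-strictly.
\end{theorem}

\textit{Conclusions.}
For finite classical systems with one bath and an ideal battery, we have found complete second laws governing the state and the work distribution together. Risk attitudes entered Ref.~\cite{AFSO} as a model of the operator. Our conversion problem makes no reference to preferences, yet its solution consists of certainty equivalents subject to a risk-sharing rule. Individual agents account for all constraints when the initial charge is definite or when only the battery is kept. In general, syndicates of unbounded size are needed.

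The proof does not bound the number of copies or the size of the catalyst. Such bounds remain open here, as do extensions to coherent targets and coherent batteries.

\clearpage
\onecolumngrid
\appendix

\section{Review of certainty equivalents and preordered semirings}\label{app:review}

Random variables take finitely many values unless stated otherwise. The function $t\mapsto C_t(Z)$ is continuous and nonincreasing on $[-\infty,\infty]$. Each $C_t$, and hence each $\Phi_\mu$, is additive on independent sums and monotone under first-order stochastic dominance. We write $C_t(Z|I)$ and $\Phi_\mu(Z|I)$ for the values of the conditional law of $Z$, regarded as functions of $I$. The definition gives the tower property
\begin{equation}\label{eq:tower}
C_t(Z)=C_t\big(C_t(Z|I)\big).
\end{equation}
If $I$ has a law $p$ of full support, the Gibbs variational principle states that
\begin{equation}\label{eq:gibbs}
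C_t(f(I))=\min_q\Big[\EE_qf+\frac{D(q\|p)}t\Big]\qquad(0<t\le\infty),
\end{equation}
where $D=D_1$. For $t<0$ the minimum becomes a maximum.

We use the betting formula of Refs.~\cite{BLP,AFSO} in the following form. If $X$ has a law $P$ of full support and $r\in[-1,\infty]$, then
\begin{equation}\label{eq:bet}
D_\alpha(P\|e^{-f})=\sup_\lambda C_r\big(f(X)+\ln\lambda(X)\big),
\end{equation}
where $\lambda>0$ and $\sum_x\lambda(x)\le1$. Indeed, for $-1<r<\infty$, substitution shows that the certainty equivalent equals $D_\alpha(P\|e^{-f})-D_{1+r}(\lambda_*\|\lambda)$, where $\lambda_*\propto P^\alpha e^{(\alpha-1)f}$ is normalized. The last divergence is nonnegative and vanishes at $\lambda=\lambda_*$. At $r=-1$ both sides of Eq.~\eqref{eq:bet} equal $\max_x[\ln P(x)+f(x)]$. At $r=\infty$ both equal $-\ln\sum_xe^{-f(x)}$.

The left side of Eq.~\eqref{eq:bet} is continuous and nondecreasing in $\alpha\in[0,\infty]$, and is $1$-Lipschitz in $f$ for the supremum norm. Hence $F_{r,\mu}(A)$ is jointly continuous in $(r,\mu)$.

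Two further results are taken from the literature.

\begin{fact}[Ref.~\cite{MPST24}, Theorem 1]\label{fact:mas}
Let $\Phi$ be a real function on the laws of bounded random variables. Suppose that it is additive on independent sums, is monotone under first-order stochastic dominance, and satisfies $\Phi(c)=c$ for constants. Then $\Phi=\Phi_\mu$ for a unique Borel probability measure $\mu$ on $[-\infty,\infty]$.
\end{fact}

The same holds if $\Phi$ is given only on finitely supported laws. The hypotheses imply $|\Phi(Z)-\Phi(Z')|\le\|Z-Z'\|_\infty$. Therefore $\lim_n\Phi(\lfloor nZ\rfloor/n)$ is the unique extension to bounded $Z$ with the same properties.

A preordered semiring is a commutative semiring $\mathcal S$ with a preorder preserved by addition and multiplication. Suppose that it has a surjective homomorphism $\|\cdot\|:\mathcal S\to[0,\infty)$ vanishing only at $0$, and an element $u\succeq1$, such that
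\begin{equation}\label{eq:hyp}
a\succeq b\quad\Longrightarrow\quad\|a\|=\|b\|\quad\Longrightarrow\quad u^ka\succeq b\ \text{ for some }k\in\mathbb N.
\end{equation}
By a \emph{test map} we mean one of the following.
\begin{itemize}
\item A monotone homomorphism $\phi$ to $([0,\infty),+,\cdot)$ or $([0,\infty),\max,\cdot)$, where the target has either the usual or the reversed order. It must vanish only at $0$ and be nondegenerate, meaning that $\phi(a)\ne\phi(b)$ for some $a\succeq b$.
\item A monotone additive map $\Delta:\mathcal S\to\mathbb R$ with $\Delta(ab)=\|a\|\Delta(b)+\Delta(a)\|b\|$ and $\Delta(u)=1$. Such a map is called a derivation.
\end{itemize}

\begin{fact}[Ref.~\cite{Fritz}, Theorem 8.6]\label{fact:fritz}
Let $\|a\|=\|b\|>0$, and suppose that every test map is strictly larger at $a$ than at $b$, in the order of its target. Then there is $k$ such that $u^ka^n\succeq u^kb^n$ for all large $n$, and there is $c\ne0$ such that $ca\succeq cb$.
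\end{fact}

This is the case $d=1$ of that theorem. Condition~\eqref{eq:hyp} supplies its hypotheses: $u$ is power universal, and elements of equal norm are joined by the chain $a\preceq u^ka\succeq b$.

\section{Monotonicity of the free energies}\label{app:mono}

We first reduce monotonicity to an inequality about lotteries.

\begin{lemma}\label{lem:mix}
Let $r\in[-1,\infty]$. Then $F_{r,\mu}$ is monotone under $\succeq$ if and only if
\begin{equation}\label{eq:mix}
\Phi_\mu(Z)\le C_r\big(\Phi_\mu(Z|I)\big)
\end{equation}
for all jointly distributed $Z$ and $I$.
\end{lemma}

\begin{proof}
Assume Eq.~\eqref{eq:mix}, and let a protocol realize $A\succeq B$. Put $\varphi(x)=\Phi_\mu(W_x)$ and $\varphi'(y)=\Phi_\mu(W'_y)$. Given $X$, the initial charge is independent of $(Y,V)$. Condition on $Y=y$, and use Eq.~\eqref{eq:order} and then Eq.~\eqref{eq:mix} with $I=(X,V)$. This gives
\begin{equation}\label{eq:cond}
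\varphi'(y)\le\Phi_\mu(W+V|Y=y)\le C_r\big(\varphi(X)+V\,\big|\,Y=y\big).
\end{equation}
Take any $\lambda'>0$ with $\sum_y\lambda'(y)\le1$, and define
\[
S=V+E'(Y)-E(X)+\ln\lambda'(Y),\qquad\lambda(x)=\EE[e^S|X=x].
\]
Equation~\eqref{eq:protocol} gives $\sum_x\lambda(x)\le1$. Since $r\ge-1$, we have $C_r(S|X)\le C_{-1}(S|X)=\ln\lambda(X)$. Using Eq.~\eqref{eq:cond} and applying the tower property twice, we obtain
\[
C_r\big(\varphi'(Y)+E'(Y)+\ln\lambda'(Y)\big)
\le C_r\big(\varphi(X)+E(X)+S\big)
\le C_r\big(\varphi(X)+E(X)+\ln\lambda(X)\big).
\]
By Eq.~\eqref{eq:bet}, the right side is at most $F_{r,\mu}(A)$, and the supremum of the left side is $F_{r,\mu}(B)$.

Conversely, assume monotonicity. Let $I$ have law $p$, and put $\varphi(i)=\Phi_\mu(Z|I=i)$. Consider the configuration with level $I$, charge $Z$, and positive weights $\lambda(i)$ summing to one. Removing its partitions leaves one level of weight one, with charge $Z$. Therefore
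\[
\Phi_\mu(Z)\le D_\alpha(p\|\lambda e^{-\varphi}).
\]
For finite $r$, the choice $\lambda\propto pe^{-r\varphi}$ makes the right side equal to $C_r(\varphi(I))$. For $r=\infty$, let $\lambda$ concentrate on a minimizer of $\varphi$.
\end{proof}

The next lemma is a form of H\"older's inequality. Its case (i) is the familiar rule that risk tolerances add~\cite{Wilson}.

\begin{lemma}\label{lem:share}
Let $(r,\mu)\in\Sigma$, let $f_t(i)$ be bounded and measurable in $t$, and put $\bar f=\int f_t\,d\mu$. Then
\[
\int C_t(f_t(I))\,d\mu(t)\le C_r(\bar f(I)).
\]
\end{lemma}

\begin{proof}
In case (ii), the left side is at most $\EE\bar f(I)$, which is at most the right side.

In case (i), let $q$ be optimal in Eq.~\eqref{eq:gibbs} for $C_r(\bar f(I))$. In case (iii), let $q$ be optimal for $C_{t_0}(f_{t_0}(I))$. In both cases, $C_t(f_t(I))\le\EE_qf_t+D(q\|p)/t$ for $\mu$-almost every $t$. Hence
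\[
\int C_t(f_t(I))\,d\mu\le\EE_q\bar f+D(q\|p)\int\frac{d\mu}t\le\EE_q\bar f+\frac{D(q\|p)}r\le C_r(\bar f(I)).
\]
The last step is an equality in case (i). In case (iii) it holds because the variational formula for $r<0$ is a maximum.
\end{proof}

Taking $f_t(I)=C_t(Z|I)$ and using Eq.~\eqref{eq:tower} gives Eq.~\eqref{eq:mix}. Thus every admissible pair gives a monotone.

\section{Conditions on the risk attitudes}\label{app:adm}

\begin{lemma}\label{lem:adm}
If $r\in[-1,\infty]$ and Eq.~\eqref{eq:mix} holds, then $(r,\mu)\in\Sigma$.
\end{lemma}

\begin{proof}
Equation~\eqref{eq:mix} remains true when $r$ is decreased. It therefore suffices to treat finite $r$: if $r=\infty$, case (i) for all finite $r>0$ forces $\mu=\delta_\infty$.

Let $Z=I$ be Bernoulli with mean $\epsilon$. Then $\mu(\{-\infty\})\le\Phi_\mu(Z)\le C_{-1}(Z)$, and the last quantity tends to zero with $\epsilon$. So $\mu(\{-\infty\})=0$.

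\emph{A quadratic inequality.} We claim that every bounded Borel function $g$ with bounded support satisfies
\begin{equation}\label{eq:quad}
\int_{\mathbb R}t\,g(t)^2\,d\mu\ \ge\ r\Big(\int_{\mathbb R}g(t)\,d\mu\Big)^2 .
\end{equation}
Take a polynomial $h$, and expand $b(z)=(z-\frac12)h(z)$ in the Bernstein basis:
\[
b(z)=\sum_{j=0}^Nb_j\binom Njz^j(1-z)^{N-j}.
\]
Let $\pi$ be the binomial law with parameters $N$ and $\frac12$. Since $b(\frac12)=0$, the expressions $\pi_\pm(j)=\pi(j)(1\pm\epsilon b_j)$ are probability laws for small $\epsilon$. They have the same support as $\pi$, and their equal mixture is $\pi$.

Tilting $\pi$ by $e^{-tj}$ gives the binomial law with parameter $z(t)=1/(1+e^t)$. Put
\[
\kappa(t)=\frac{z(t)-1/2}t,\qquad g(t)=\kappa(t)\,h(z(t)),
\]
with $\kappa(0)=-1/4$. Both $g$ and $tg$ are bounded. Uniformly in real $t$,
\[
C_t(\pi_\pm)=C_t(\pi)-\frac1t\ln\big(1\pm\epsilon tg(t)\big)
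=C_t(\pi)\mp\epsilon g(t)+\frac{\epsilon^2}2\,tg(t)^2+O(\epsilon^3).
\]
The value $C_\infty$ is unchanged. Apply Eq.~\eqref{eq:mix} with $I$ a fair sign that selects $\pi_\pm$. Expanding its right side gives
\[
0\le\frac{\epsilon^2}2\Big[\int_{\mathbb R}tg^2\,d\mu-r\Big(\int_{\mathbb R}g\,d\mu\Big)^2\Big]+O(\epsilon^3).
\]
This proves Eq.~\eqref{eq:quad} for the present $g$.

Let $\nu$ be the image of $\mu|_{\mathbb R}$ under $z$. Since $\kappa$ and $t\kappa^2$ are bounded, both sides of Eq.~\eqref{eq:quad} are continuous in $h\in L^2(\nu)$. Polynomials are dense in this space, $z$ is injective, and $\kappa$ is continuous and nowhere zero. The claim follows.

\emph{No risk seekers.} Suppose that $\mu((-\infty,0))=0$. If $r\le0$, we are in case (ii). Let $r>0$. Taking $g=\mathbf 1_{\{0\}}$ in Eq.~\eqref{eq:quad} gives $\mu(\{0\})=0$. Put
\[
J_N=\int_{[1/N,N]}t^{-1}d\mu .
\]
Taking $g=t^{-1}\mathbf 1_{[1/N,N]}$ gives $J_N\ge rJ_N^2$, so $J_N\le1/r$. The limit $N\to\infty$ gives case (i).

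\emph{One risk seeker.} Suppose that $\mu((-\infty,0))>0$. If the restriction of $\mu$ to $(-\infty,0]$ were not a single atom, there would be two disjoint bounded subsets of this half-line with positive measure, one of them avoiding $0$. A nonzero linear combination $g$ of their indicators with $\int g\,d\mu=0$ would violate Eq.~\eqref{eq:quad}. So this restriction is $m\delta_{t_0}$ with $t_0<0$ and $m>0$.

Taking $g=\mathbf 1_{\{t_0\}}$ gives $t_0\ge rm$. Hence $r<0$ and $t_0\ge-1$. Put $a=m/|t_0|$. Let $g$ equal $1/t_0$ at $t_0$, equal $\theta/t$ on $[1/N,N]$, and vanish elsewhere. Equation~\eqref{eq:quad} becomes
\[
\theta^2J_N+|r|(\theta J_N-a)^2\ge a .
\]
For $\theta=|r|a/(1+|r|J_N)$, the left side is $|r|a^2/(1+|r|J_N)$. Therefore $J_N-a\le1/r$. The limit $N\to\infty$ gives case (iii).
\end{proof}

Lemmas~\ref{lem:mix}--\ref{lem:adm} prove the first assertion of Theorem~\ref{thm:main}. They also show that $\Sigma$ is compact, since Eq.~\eqref{eq:mix} is a closed condition on $(r,\mu)$.

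\section{Completeness of the second laws}\label{app:complete}

\emph{The semiring.} A \emph{cell} is a triple $(q,p,Z)$ consisting of a weight $q>0$, a mass $p>0$, and the law of a charge $Z$. Cells multiply by multiplying weights and masses and adding independent charges. Let $\mathcal S$ be the semiring of finite formal sums of cells. Its unit is $(1,1,0)$. Let $\|\cdot\|$ be the total mass, so that configurations are the elements of mass one.

For nonzero elements of equal mass, define $\succeq$ by Eqs.~\eqref{eq:protocol} and~\eqref{eq:order}, with masses in place of probabilities. The zero element is comparable only with itself. Composition preserves Eq.~\eqref{eq:protocol}, and shifts and mixtures preserve stochastic dominance. Hence $\succeq$ is a preorder. Acting as the identity on an additional summand or factor shows that it is preserved by addition and multiplication.

Let $u=(1,1,1)$ be one sure unit of charge. It is invertible, and $u\succeq1$. Suppose that $\|a\|=\|b\|>0$. Consider the protocol that ignores its input, samples a level of $b$ in proportion to its mass, and has constant work $v$. It satisfies Eq.~\eqref{eq:protocol} if $v$ is sufficiently negative. Since charges are bounded, it realizes $u^ka\succeq b$ for large $k$. Thus Eq.~\eqref{eq:hyp} holds.

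Write $\approx$ for convertibility in both directions. Isothermal expansion and the insertion or removal of a partition give
\begin{align}
(q,p,Z)&\approx(qe^s,p,Z+s),\label{eq:R1}\\
(p+p',p+p',0)&\approx(p,p,0)+(p',p',0).\label{eq:R2}
\end{align}

\emph{The test maps.} For a homomorphism $\phi$, put $L=\ln\phi$ on cells. For a derivation $\Delta$, put $L(q,p,Z)=\Delta(q,p,Z)/p$. In either case, $L$ takes products of cells to sums. Define
\[
\Psi(Z)=L(1,1,Z),\qquad\chi(p)=L(p,p,0).
\]
Then $\chi(1)=0$. The function $\Psi$ is additive on independent sums. It is nondecreasing under stochastic dominance if the target has the usual order, and nonincreasing otherwise. Hence $\Psi(c)=bc$ on constants, with $b\ge0$ or $b\le0$ respectively. By Eq.~\eqref{eq:R1},
\begin{equation}\label{eq:L}
L(q,p,Z)=\chi(p)+b\ln(p/q)+\Psi(Z).
\end{equation}
If $b=0$, then $\Psi=0$, because each $Z$ lies between two constants. If $b\ne0$, Fact~\ref{fact:mas} gives $\Psi=b\Phi_\mu$ for some $\mu$. For a configuration $A$, write $Q_\mu(x)=Q(x)e^{-\Phi_\mu(W_x)}$. We determine $\chi$ from Eq.~\eqref{eq:R2}.

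\begin{itemize}
\item If the target has ordinary addition, $e^\chi$ is positive and additive on $(0,\infty)$. Hence $e^{\chi(p)}=p$. The case $b=0$ gives the total mass, which is degenerate. Otherwise,
\[
b^{-1}\ln\phi(A)=D_{1+b}(P\|Q_\mu).
\]
\item If the target has addition $\max$, then $\chi(p+p')=\max\{\chi(p),\chi(p')\}$. So $\chi$ is nondecreasing and $\chi(2p)=\chi(p)$, which forces $\chi=0$. Again $b=0$ is degenerate. Otherwise,
\[
b^{-1}\ln\phi(A)=D_{\pm\infty}(P\|Q_\mu),
\]
with the sign of $b$. Here $D_{-\infty}(P\|Q)=\min_x\ln[P(x)/Q(x)]$.
\item For a derivation, $b=\Delta(u)=1$ and $p\mapsto p\chi(p)$ is additive. Thus $\sum_xP(x)\chi(P(x))=\chi(1)=0$, and
\[
\Delta(A)=D_1(P\|Q_\mu).
\]
\end{itemize}

Consequently each test map, in the order of its target, ranks configurations exactly as $D_\alpha(P\|Q_\mu)$ does for some $\alpha\in[-\infty,\infty]$. In particular, this function is monotone under $\succeq$.

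Negative orders cannot occur. The uncharged configuration with $P=(\frac23,\frac13)$ and $Q=(\frac12,\frac12)$ can be converted to the unit, whose value is zero. But $D_\alpha(P\|Q)<0$ for $\alpha<0$, by strict convexity of $s\mapsto s^\alpha$, or by inspection at $\alpha=-\infty$. So the function is some $F_{r,\mu}$ with $r\in[-1,\infty]$. Lemmas~\ref{lem:mix} and~\ref{lem:adm} give $(r,\mu)\in\Sigma$.

\emph{Proof of the equivalences in Theorem~\ref{thm:main}.} If all inequalities~\eqref{eq:laws} are strict, Fact~\ref{fact:fritz} applies. Cancelling the invertible factor $u^k$ gives $A^{\otimes n}\succeq B^{\otimes n}$ for large $n$. Multiplying the element $c$ by $(1,1/\|c\|,0)$ gives a configuration $M$ with $A\otimes M\succeq B\otimes M$.

If the inequalities are non-strict, they become strict for $A[\epsilon]$. Hence (a) implies (b) and (c). Conversely, by monotonicity and additivity, either (b) or (c) gives $F_{r,\mu}(A)+\epsilon\ge F_{r,\mu}(B)$ on $\Sigma$ for every $\epsilon>0$. \qed

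\section{Minimality of the second laws}\label{app:minimal}

Regard $F(A)$ as a continuous function on $\Sigma$. Let $\mathcal V$ be the uniform closure of the functions $[F(B)-F(A)]/m$, where $m$ is a positive integer. By additivity, $\mathcal V$ is a real vector space containing the constants.

This space separates points. Different values of $r$ are distinguished by the uncharged configuration $P=(\frac23,\frac13)$, $Q=(\frac12,\frac12)$, for which $D_\alpha$ is strictly increasing. Different measures are distinguished by one-level configurations, by the uniqueness in Fact~\ref{fact:mas}.

\begin{lemma}\label{lem:T}
If $h\in\mathcal V$, then $Th\in\mathcal V$, where
\[
Th(r,\mu)=\begin{cases}
\min\{0,\ h(r,\mu)+1/r\},&r>0,\\
0,&r=0,\\
\max\{0,\ h(r,\mu)+1/r\},&r<0.
\end{cases}
\]
\end{lemma}

\begin{proof}
The map $T$ is $1$-Lipschitz, so we may assume $h=[F(B)-F(A)]/m$. Put $N=nm$ and $p=e^{-N}$. Let $M_n$ be $A^{\otimes n}$ with probability $1-p$ and $B^{\otimes n}$ with probability $p$, on disjoint sets of levels with unchanged weights. Then
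\[
F(M_n)-F(A^{\otimes n})=D_\alpha\big((1-p,p)\,\big\|\,(1,e^{-Nh})\big)
=\frac1{\alpha-1}\ln\Big[(1-p)^\alpha+e^{(\alpha-1)N(h+1/r)}\Big],
\]
with limits at $\alpha=1,\infty$. For $r\ne0$, this differs from $N\,Th$ by at most
\[
\frac{|\ln(1-p)|}{|r|}+\frac{\ln2}{|\alpha-1|}.
\]
Fix $0<\eta<1/(1+\|h\|_\infty)$. On $|r|\ge\eta$, the error is bounded independently of $n$.

On $|r|\le\eta$ we have $Th=0$. For each fixed numerical value of $h$, the divergence lies between its values at $r=\pm\eta$, by monotonicity in $\alpha$. These values are uniformly bounded by the same estimate. Hence $[F(M_n)-F(A^{\otimes n})]/N\to Th$ uniformly on $\Sigma$.
\end{proof}

\emph{Proof of Theorem~\ref{thm:minimal}.} Choose $\xi_0=(r_0,\mu_0)\in U$ with $r_0\ne0$. This is possible because a pair with $r=0$ remains admissible when $r$ is lowered slightly. Let $\sigma$ be the sign of $r_0$. Define $Rh=Th$ if $\sigma<0$, and $Rh=-T(-h)$ if $\sigma>0$. Then $R$ maps $\mathcal V$ to itself, and
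\[
Rh=\max\{0,\ h-1/|r|\}\ \text{ where }\sigma r>0,\qquad Rh\le0\ \text{ elsewhere}.
\]

Put $c=1+1/|r_0|$, and consider the compact set $\mathcal K=\{(r,\mu)\in\Sigma:\sigma r\ge1/c\}\setminus U$. For each $\xi\in\mathcal K$ there is $h\in\mathcal V$ with $h(\xi_0)=0$ and $h(\xi)>c$. Then $Rh(\xi_0)=0$, and $Rh>0$ near $\xi$. By compactness, there are finitely many such $h_j$ and a constant $\Lambda>0$ for which
\[
h_*=c-\Lambda\sum_jRh_j
\]
is nonpositive on $\mathcal K$. Moreover, $h_*(\xi_0)=c$, and $h_*\le c$ wherever $\sigma r>0$.

Let $g=Rh_*$. Then $g(\xi_0)=1$. Outside $U$ we have $g\le0$: a point there with $\sigma r>0$ either lies in $\mathcal K$ or has $1/|r|>c$. Thus $\frac12-g\in\mathcal V$ equals $-\frac12$ at $\xi_0$ and is at least $\frac12$ outside $U$. Approximating it within $\frac14$ by some $[F(A)-F(B)]/m$ proves the theorem. \qed

\emph{All additive free energies.} We follow the extension argument of Ref.~\cite{MPST21}. Let $\mathcal G$ be as in the main text. By Theorem~\ref{thm:main}(c), $F(A)\ge F(B)$ implies $\mathcal G(A)\ge\mathcal G(B)$. Hence
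\[
\frac{F(A)-F(B)}m\ \longmapsto\ \frac{\mathcal G(A)-\mathcal G(B)}m
\]
is well defined, positive and $\mathbb Q$-linear, and it fixes constants. It therefore extends to a functional of norm one on $\mathcal V$, and by the Hahn--Banach theorem to one on $C(\Sigma)$. Since it takes $1$ to $1$, the Riesz representation theorem identifies it with integration against a probability measure. Taking $B$ to be the unit expresses $\mathcal G(A)$ as the claimed average.

\emph{The example in the main text.} Let $Z$ be uniform on $\{0,2\}$. The single-agent laws compare $0.1+C_r(Z)$ with $D_\alpha(P'\|Q)$. For $r\le1$,
\[
C_r(Z)\ge C_1(Z)>\tfrac12>\ln\tfrac32\ge D_\alpha(P'\|Q).
\]
For $1\le r<\infty$, the function $rC_r(Z)$ is increasing, so $C_r(Z)\ge1/(2r)$. On the other hand,
\[
D_\alpha(P'\|Q)=\frac{D_{1-\alpha}(Q\|P')}r\le\frac{D(Q\|P')}r=\frac{\ln(4/3)}{2r}.
\]
At $r=\infty$, both $C_r(Z)$ and $D_\alpha(P'\|Q)$ vanish. Every single-agent law therefore holds with a margin of at least $0.1$.

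\section{Reduction to single agents}\label{app:single}

\emph{Proof of Theorem~\ref{thm:single}(a).} Let $(r,\mu)\in\Sigma$. Equation~\eqref{eq:mix} with $I=Z$ gives $\Phi_\mu\le C_r$. Hence
\begin{equation}\label{eq:dom}
F_{r,\mu}(B)\le F_{r,\delta_r}(B).
\end{equation}
If the charge of $A$ is definite, $F_{r,\mu}(A)$ does not depend on $\mu$. This proves the first case.

If $B$ has one level, then $F_{r,\mu}(B)=\int F_{t,\delta_t}(B)\,d\mu(t)$. It is enough to show that
\begin{equation}\label{eq:avg}
\int F_{t,\delta_t}(A)\,d\mu(t)\le F_{r,\mu}(A).
\end{equation}
Put $f_t(x)=C_t(W_x)+E(x)$ and fix $\eta>0$. For each $t\in[-1,\infty]$, choose $\lambda_t$ within $\eta$ of the supremum in Eq.~\eqref{eq:bet} for $F_{t,\delta_t}(A)$. By continuity and compactness, $t\mapsto\lambda_t$ can be taken Borel with finitely many values. Lemma~\ref{lem:share} and concavity of the logarithm give
\[
\int F_{t,\delta_t}(A)\,d\mu-\eta
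\le\int C_t\big(f_t(X)+\ln\lambda_t(X)\big)\,d\mu
\le C_r\Big(\int f_t(X)\,d\mu+\ln\int\lambda_t(X)\,d\mu\Big)
\le F_{r,\mu}(A).
\]
Letting $\eta\to0$ proves Eq.~\eqref{eq:avg}. \qed

\emph{Proof of Theorem~\ref{thm:single}(b).} Necessity follows from monotonicity and additivity. For sufficiency we adapt the cyclic catalyst of Ref.~\cite{Duan}. The catalyst will store work values that are still to be paid out as records in its levels.

By compactness and Eq.~\eqref{eq:dom}, there is $\epsilon>0$ such that all laws hold strictly for the target $B[\epsilon]$. Theorem~\ref{thm:main} gives $A^{\otimes n}\succeq B[\epsilon]^{\otimes n}$ for large $n$.

Write $z=(y,w)$ for a point in the support of $P'$. Since the initial charge is zero, the final charge is the work $V$ of the protocol. Given $y^n$, the quantile coupling lets us sample $w^n$ with the target conditional law and with $\sum_iw_i+n\epsilon\le V$. We obtain a transition probability $K(z^n|x^n)$ that maps $P^{\otimes n}$ to $P'^{\otimes n}$. The measure $G(z^n)=\sum_{x^n}K(z^n|x^n)Q^{\otimes n}(x^n)$ satisfies
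\begin{equation}\label{eq:G}
\sum_{w^n}G(y^n,w^n)\,e^{\sum_iw_i}\le e^{-n\epsilon}Q'^{\otimes n}(y^n).
\end{equation}
Averaging $K$ over simultaneous permutations of its input and output preserves both properties and makes $G$ symmetric.

Let $n_y$ and $n_{yw}$ count the occurrences of $y$ and $(y,w)$ in a sequence. For fixed $y^n$, the number of sequences $w^n$ with the same counts is
\[
\mathcal N=\frac{\prod_yn_y!}{\prod_{y,w}n_{yw}!}.
\]
They contribute equally to Eq.~\eqref{eq:G}, so
\begin{equation}\label{eq:Gtype}
G(z^n)\le\frac{e^{-n\epsilon}}{\mathcal N}\prod_{i=1}^nQ'(y_i)e^{-w_i}.
\end{equation}

Suppose that $B$ has $k$ levels and $d$ charge values. Use Laplace's rule of succession,
\[
\ell(w|y,z^j)=\frac{n_{yw}(z^j)+1}{n_y(z^j)+d},
\]
to define $G_0=1$ and
\[
G_j(z^j)=\prod_{i=1}^jQ'(y_i)\,e^{-w_i}\,\ell(w_i|y_i,z^{i-1}).
\]
Since $\sum_w\ell(w|y,z^{j-1})\le1$, these weights satisfy
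\begin{equation}\label{eq:release}
\sum_wG_j\big(z^{j-1},(y,w)\big)\,e^w\le G_{j-1}(z^{j-1})\,Q'(y).
\end{equation}
Furthermore,
\[
\prod_{i=1}^n\ell(w_i|y_i,z^{i-1})=\frac1{\mathcal N}\prod_y\binom{n_y+d-1}{d-1}^{-1}\ge\frac{(n+1)^{-kd}}{\mathcal N}.
\]
Comparison with Eq.~\eqref{eq:Gtype} shows that $G\le G_n$ for large $n$. Fix such an $n$.

The catalyst has levels $(j,x^{n-1-j},z^j)$, where $0\le j\le n-1$. Their probabilities and weights are, respectively,
\[
\frac1nP^{\otimes(n-1-j)}(x^{n-1-j})\,P'^{\otimes j}(z^j)
\qquad\text{and}\qquad
Q^{\otimes(n-1-j)}(x^{n-1-j})\,G_j(z^j).
\]
The protocol is as follows.
\begin{enumerate}
\item Append the input level to the list of $x$'s.
\item If $j=0$, apply $K$ to replace the resulting list $x^n$ by $z^n$, and set $j=n$.
\item Remove the last record $z_j=(y,w)$. Output the level $y$, add the work $w$ to the battery, and decrease $j$ by one.
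\end{enumerate}

Consider the final joint level $(y;\,j-1,x^{n-j},z^{j-1})$. The left side of Eq.~\eqref{eq:protocol} is at most $Q^{\otimes(n-j)}(x^{n-j})$ times the left side of Eq.~\eqref{eq:release}. For $j=n$ this uses $G\le G_n$. Equation~\eqref{eq:release} therefore shows that the protocol is allowed.

The counter is permuted cyclically and remains uniform. Given its value, all entries are independent with laws $P$ or $P'$. So the catalyst has its original distribution, and the released pair is independent of it with law $P'(y,w)$. \qed

\section{Quantum initial states}\label{app:quantum}

\emph{Proof of Theorem~\ref{thm:quantum}.} Write $A_n=A_{\rho^{\otimes n}}$. We use the standard pinching argument, keeping the error uniform in $\alpha$.

Let $\mathcal P$ be the pinching for the total Hamiltonian of $n$ copies. This Hamiltonian has $\nu_n\le(n+1)^{\dim\rho}$ distinct eigenvalues. For $\alpha\in(0,\infty)\setminus\{1\}$, put $X=(e^{-rH/2}\rho\,e^{-rH/2})^{\otimes n}$. Then
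\[
F_{r,\mu}(A_n)=\frac{\ln\tr\mathcal P(X)^\alpha}{\alpha-1},\qquad n\widetilde D_\alpha=\frac{\ln\tr X^\alpha}{\alpha-1}.
\]
The operator $\mathcal P(X)$ is the average of $\nu_n$ unitary conjugates of $X$. On positive operators, $\tr X^\alpha$ is concave and subadditive for $\alpha<1$, and convex and superadditive for $\alpha>1$~\cite{McCarthy}. Therefore $\tr\mathcal P(X)^\alpha$ lies between $\tr X^\alpha$ and $\nu_n^{1-\alpha}\tr X^\alpha$. This gives
\begin{equation}\label{eq:pinch}
n\widetilde D_\alpha-\ln\nu_n\le F_{r,\mu}(A_n)\le n\widetilde D_\alpha .
\end{equation}
Thus $F_{r,\mu}(A_n)/n$ converges uniformly to $\widetilde D_\alpha$. In particular, $\widetilde D_\alpha$ extends continuously to $[0,\infty]$, and Eq.~\eqref{eq:pinch} holds there. Necessity follows from its upper bound and from monotonicity.

For sufficiency, use compactness together with Eqs.~\eqref{eq:pinch} and~\eqref{eq:dom}. They give $m$ and $\epsilon>0$ such that $F(A_m)>F(B[\epsilon]^{\otimes m})$ on $\Sigma$. By Theorem~\ref{thm:main}, $A_m^{\otimes k}\succeq B[\epsilon]^{\otimes mk}$ for large $k$. By Eq.~\eqref{eq:hyp}, there is also $s\ge0$ with $A_1[s]\succeq B$.

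Write $n=mk+l$ with $0\le l<m$. Then $A_n\succeq A_m^{\otimes k}\otimes A_1^{\otimes l}$. Indeed, within each total energy eigenspace, the probabilities on the right are the diagonal entries of $\mathcal P(\rho^{\otimes n})$ in a product basis. They are thus a doubly stochastic image of its eigenvalues, and this map is a protocol with zero work.

For large $k$, the sure surplus $mk\epsilon$ from the $k$ blocks exceeds $ls$ and pays for the remaining $l$ copies. Hence $A_n\succeq B^{\otimes n}$ for all large $n$. \qed

\end{document}
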